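# Recovering a spatial probit stick-breaking process from its regression function

Claude

*Autonomous unpublished manuscript*

**Summary.** We study infinite probit stick-breaking mixtures with constant atoms whose weights are driven by independent Matérn fields of known smoothness. We show that the regression function of one bounded statistic, restricted to an arbitrarily short segment, almost surely determines every latent field on that segment, every component mean, and the order of the components. The only requirement on the kernel is that the component means have a non-atomic distribution. For data generated by the model at $n$ random sites of a bounded region, the mean, variance and range of the latent fields can therefore be estimated consistently, even from binary responses. In dimension at most three this is impossible under every finite truncation, and in the infinite model no rate faster than $(\log n)^{-1/2}$ is possible. This rate is attained when the atoms are observed without noise. It is attained up to a power of $\log\log n$ for Poisson and normal location kernels when the centering measure has a bounded density and exponential tails.

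**Keywords:** Fixed-domain Asymptotics; Identifiability; Matérn Covariance; Mixture Model; Quadratic Variation; Stick-breaking Prior

## 1. Introduction

Dependent stick-breaking priors are a standard tool for modeling distributions that change over space or with covariates (MacEachern, 1999; Chung & Dunson, 2009). In the probit stick-breaking process (PSBP) of Rodríguez & Dunson (2011), each mixture component has its own latent Gaussian field, and all the fields share a mean, a variance and a range. Those authors fit the model with one observation per site. They raise the concern that such data might not identify the shared parameters, and address it empirically by comparing priors with posteriors.

There are two reasons to expect trouble. First, for a Matérn field on a bounded region of dimension at most three, the variance and range cannot be estimated consistently, however densely the region is sampled. Spatial generalized linear mixed models inherit this obstruction (Zhang, 2004; see also Stein, 1999; Li, 2022), although it disappears above dimension four (Anderes, 2010). Second, the mixture itself may be unidentifiable. With a Bernoulli kernel, the law of the response at a site reveals only the mean of the mixing distribution.

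The available theory does not settle the matter. Results on support and posterior consistency for dependent mixtures concern the conditional distribution of the response (Barrientos et al., 2012; Pati et al., 2013). Results on mixing measures assume an identifiable kernel (Nguyen, 2013), and those on mixtures of experts assume finitely many components with parametric weights (Jiang & Tanner, 1999). The closest positive result we know is for a single Dirichlet process, whose precision can be estimated from the roughly $\log n$ distinct values in a sample (Korwar & Hollander, 1973).

This paper asks how much of a spatial PSBP is determined by one of its regression functions. Under a mild condition, the answer is every latent field and every component mean. Both obstructions then disappear, because a single realization of the model contains infinitely many independent copies of the latent field. We also determine, exactly or up to iterated logarithms, how fast the parameters can be learned for three standard kernels.

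Section 2 sets out the model. Section 3 gives the recovery theorem and its consequences for consistency, and Section 4 gives bounds on the rate of estimation. Section 5 applies the results to binary and count data, and Section 6 discusses their limitations. Proofs are in the appendices.

## 2. Spatial probit stick-breaking mixtures

Let $S\subset\mathbb R^d$ be bounded and open. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The sites $s_1,s_2,\dots$ are drawn independently from a fixed density bounded away from zero on $S$. The responses are conditionally independent, with

$$
y_i\sim\int k(\cdot\mid\theta)\,G_{s_i}(d\theta),\qquad G_s=\sum_{l=1}^\infty w_l(s)\delta_{\theta_l},\qquad w_l(s)=\Phi(\alpha_l(s))\prod_{r<l}\bar\Phi(\alpha_r(s)).\tag{1}
$$

The atoms $\theta_l$ are independent draws from a centering measure $G_0$ on a Polish space. The $\alpha_l$ are independent Gaussian fields with mean $\mu$ and Matérn covariance

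$$
\sigma^2\gamma(|s-s'|/\rho),\qquad \gamma(x)=2^{1-\nu}x^\nu K_\nu(x)/\Gamma(\nu).
$$

Sites, atoms and fields are mutually independent. The choice $\nu=1/2$ gives the exponential covariance. The model *truncated at $L$* is obtained by replacing $\Phi(\alpha_L)$ with 1.

The kernel $k$, the measure $G_0$ and the smoothness $\nu>0$ are known. The parameter $\psi=(\mu,\sigma^2,\rho)$ ranges over a compact box $\mathcal P\subset\mathbb R\times(0,\infty)^2$ with nonempty interior. As is usual in fixed-domain asymptotics, $\mathsf P_\psi$ averages over all latent variables. Since $\mathsf E\Phi(\alpha_l(s))=\Phi(\mu/\sqrt{1+\sigma^2})$, we can fix $a>0$ such that

$$
\mathsf E_\psi\sum_{l>J}w_l(s)\le e^{-2aJ}\qquad\text{for all }J,\ s\text{ and }\psi\in\mathcal P.\tag{2}
$$

For a measurable function $g$ with $|g|\le1$, define the component means and the regression function by

$$
c(\theta)=\int g(y)\,k(dy\mid\theta),\qquad c_l=c(\theta_l),\qquad m(s)=\sum_{l=1}^\infty c_l\,w_l(s).
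$$

We say that *Condition N* holds if $g$ has been chosen so that $c(\theta)$ has a non-atomic distribution under $G_0$. This does not require mixtures of $k$ to be identifiable.

## 3. Recovery from one regression function

Fix a segment $I=\{s_0+te:0\le t<t_0\}\subset S$, where $|e|=1$ and $t_0>0$. Let $X$ be a random variable, which may also depend on $\psi$. We call $X$ *recoverable* if, for every $\epsilon>0$, there are finitely many points $z_j\in I$ and a polynomial $P$, all nonrandom and free of $\psi$, such that

$$
\sup_{\psi\in\mathcal P}\mathsf P_\psi\{|X-P(m(z_1),m(z_2),\dots)|>\epsilon\}<\epsilon .
$$

Recoverable variables are tight uniformly in $\psi$. They form an algebra that is closed under limits in probability taken uniformly in $\psi$.

**THEOREM 1 (RECOVERY OF THE LATENT STRUCTURE).** *In model (1) under Condition N, the variables $c_l$ and $\alpha_l(s)$ are recoverable for every $l\ge1$ and $s\in I$. In particular, they are almost surely functions of the restriction of $m$ to $I$.*

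The proof, in Appendices A and B, has three steps. Write $m(s)=F(\alpha(s))$, where $\alpha=(\alpha_1,\alpha_2,\dots)$ and

$$
F(x)=\sum_l c_l\,\Phi(x_l)\prod_{r<l}\bar\Phi(x_r).
$$

First, if the paths of $A(\alpha)$ and $B(\alpha)$ are known, their local quadratic covariation reveals $\tau\nabla A\cdot\nabla B$, for a constant $\tau=\tau(\psi)$. Second, suitable combinations of iterated covariations give all the Taylor coefficients of

$$
f(r)=F(x+rv),\qquad x=\alpha(s),\quad v=\tau\nabla F(x).\tag{3}
$$

This function is entire, so we learn $F$ along a whole straight line in the latent space. Third, the Gaussian tails of $f$ at the two ends of the line expose the sticks one at a time.

Several of these ideas have precedents. Yor (1979) used iterated brackets to show that one martingale can generate a multidimensional Brownian filtration, and iterated derivatives of an output are the basis of nonlinear observability (Hermann & Krener, 1977). The second-order case of our second step is the formula for a Hessian in terms of the carré du champ (Bakry et al., 2014). Ordering components by their tails goes back to Teicher (1963).

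**COROLLARY 1.** *In model (1) under Condition N, for any $d$:*

*(a) There are estimators $\hat\psi_n$ based on $(s_i,y_i)_{i\le n}$ such that $\sup_{\psi\in\mathcal P}\mathsf P_\psi(|\hat\psi_n-\psi|>\epsilon)\to0$ for every $\epsilon>0$.*

*(b) Give $\psi$ any prior on $\mathcal P$ and fix $s\in S$. For almost every draw from the resulting hierarchical model, the posterior of $(\psi,(c_l,\alpha_l(s))_{l\ge1})$ converges weakly to the point mass at its true value. If $c(\cdot)$ is one-to-one, so does the posterior of $G_s$.*

Part (b) identifies the labels of the components as well as their weights.

## 4. Rates of estimation

Consistency depends on the infinite number of sticks, and a sample of size $n$ reaches only about $\log n$ of them. Appendix C turns this observation into a lower bound, using the classical argument for equivalence of Gaussian measures (Ibragimov & Rozanov, 1978; Zhang, 2004).

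**THEOREM 2.** *Let $\zeta=\mu$ or, if $d\le3$, let $\zeta$ be any one of $\mu$, $\sigma^2$ and $\rho$. There is $b>0$ such that, for every kernel and centering measure, every $n\ge2$, every truncation level $2\le L\le\infty$ and every estimator $\hat\zeta$,*

$$
\sup_{\psi\in\mathcal P}\mathsf P_\psi\left\{|\hat\zeta-\zeta|\ge\frac{b}{\sqrt{\min(L,\log n)}}\right\}\ge\frac14 .
$$

*For fixed $L<\infty$, no estimator of $\zeta$ is consistent at every $\psi\in\mathcal P$.*

The bound would hold even if the first $\log n$ fields were handed to us, exactly and in order. The next result, proved in Appendix D, shows that for standard kernels almost nothing is lost in the rate by having to extract them from the data.

**THEOREM 3.** *In model (1) there are estimators with $|\hat\psi_n-\psi|=O_P(r_n)$, uniformly over $\psi\in\mathcal P$, in each of the following cases.*

*(a) The kernel is $k(\cdot\mid\theta)=\delta_\theta$, the measure $G_0$ is non-atomic, and $r_n=(\log n)^{-1/2}$.*

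*(b) The kernel is $\mathsf{Poi}(\theta)$ or $\mathsf N(\theta,1)$, the measure $G_0$ has a bounded density and satisfies $G_0(|\theta|>t)\le Ce^{-t/C}$ for some $C$, and $r_n=(\log\log n)^5(\log n)^{-1/2}$.*

## 5. Illustrations

### 5.1. Binary data

Take a Bernoulli kernel, a beta centering measure and $g(y)=y$. Many mixing distributions then give the same law of $y$ at a site, and replication at that site cannot separate them. Nevertheless, Condition N holds with $c(\theta)=\theta$. By Corollary 1, one binary response at each of increasingly many sites determines every atom and every weight of $G_s$ in the limit, for almost every draw from the prior.

### 5.2. Count data

Rodríguez & Dunson (2011) model bird counts with a Poisson kernel, an exponential centering measure and an exponential covariance in the plane. With equal sampling effort and no truncation, Theorems 2 and 3(b) both apply. The optimal rate for the range is therefore $(\log n)^{-1/2+o(1)}$. In a Poisson log-linear model with one latent field of the same covariance, the range has no consistent estimator (Zhang, 2004).

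The gain is slow to appear. At their reported posterior means, $\mu=-0.274$ and $\sigma^2=1.203$, an observation passes each stick with probability about $0.573$. A sample at 27 sites then involves only the first 12 fields with probability at least $1-27(0.574)^{12}>0.96$.

## 6. Discussion

Truncation is usually regarded as a computational convenience. On a bounded domain it also decides whether the latent parameters can be learned, so the truncation level must grow with the sample size if they are of interest.

Our statements concern data generated by the model. They do not imply that an arbitrary family of Bernoulli mixing distributions is identifiable, which is false. The estimators establish what is possible and are not meant for computation.

We do not know the optimal rate for binary data, or whether the iterated logarithm in Theorem 3(b) can be removed. The proofs use the finite smoothness of the fields and do not cover the squared exponential covariance.

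## A. Quadratic covariations

In all appendices, $C$ and $\eta$ denote positive constants that may change from line to line and do not depend on $\psi$. Write $\alpha(t)$ for $\alpha(s_0+te)$, and $\Delta_hX(t)=X(t+h)-X(t)$ for $0<h\le1$. Fix an integer $\kappa\ge\nu+1/2$ and put $M=\lceil h^{-1/2}\rceil$. We use a local form of the higher-order variations of Istas & Lang (1997):

$$
Q_h(X,X')(t)=\frac1{Mh^{2\nu}}\sum_{i=0}^{M-1}\Delta_h^\kappa X(t+ih)\,\Delta_h^\kappa X'(t+ih).
$$

On a line, $\alpha_l$ has spectral density $C_\nu\sigma^2\rho^{-2\nu}(\rho^{-2}+\omega^2)^{-\nu-1/2}$. Hence, for fixed $j,p\ge1$ and $\epsilon>0$,

$$
\|\Delta_h^j\alpha_l(t)\|_p\le Ch^{\min(j,\nu)-\epsilon}.\tag{4}
$$

The variable $Z_l(t)=h^{-\nu}\Delta_h^\kappa\alpha_l(t)$ has variance

$$
\tau_h=C_\nu\sigma^2\rho^{-2\nu}\int|2\sin(\omega/2)|^{2\kappa}(h^2\rho^{-2}+\omega^2)^{-\nu-1/2}d\omega .
$$

As $h\to0$, this converges uniformly on $\mathcal P$ to a finite positive multiple $\tau$ of $\sigma^2\rho^{-2\nu}$.

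The spectral density of the sequence $(Z_l(t+ih))_i$ is at most $C|\sin(\omega/2)|^{2\kappa}\sum_j|\omega+2\pi j|^{-2\nu-1}$, which is bounded. By Parseval's identity its squared autocovariances have a bounded sum. Therefore

$$
\Big\|\frac1M\sum_{i<M}Z_l(t+ih)Z_{l'}(t+ih)-\tau_h\mathbf 1_{\{l=l'\}}\Big\|_2\le CM^{-1/2}.\tag{5}
$$

We next specify the functions to which a chain rule will apply. For $x\in\mathbb R^{\mathbb N}$ let $N_l(x)=\#\{r<l:x_r\ge0\}$. A series $A=\sum_lA_l$ is *tame* if $A_l$ is a smooth function of $x_1,\dots,x_l$ and, for each $q\ge0$, all its partial derivatives of order $q$ are bounded by

$$
C_q\,l^{C_q}\,2^{-N_l(x)}.
$$

The terms may depend on $(c_l)$ and $\tau$, but the constants may not. Derivatives are taken term by term. They converge absolutely whenever $\liminf N_l(x)/l>0$.

The series $F$ is tame, because at most $q$ factors of a weight are differentiated and $\bar\Phi\le1/2$ on $[0,\infty)$. If $A$ and $B$ are tame, so is

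$$
[A,B]=\tau\,\nabla A\cdot\nabla B,
$$

as we see by grouping the terms $\nabla A_i\cdot\nabla B_j$ according to $\max(i,j)$.

Let $x$ be a fixed convex combination of $\alpha(s)$ and $\alpha(s')$. Its coordinates are independent normals with mean $\mu$ and variance in $[\sigma^2/2,\sigma^2]$. Thus $\|2^{-N_l(x)}\|_p$ decays geometrically in $l$ for each $p$. This makes all the sums over $l$ below converge. Together with (4), it also gives

$$
\mathsf E\sum_l|w_l(s)-w_l(s')|\le C|s-s'|^\eta.\tag{6}
$$

**LEMMA 1.** *If $A$ and $B$ are tame, then*

$$
\mathsf E\,\big|Q_h(A(\alpha),B(\alpha))(t)-\tau_h(\nabla A\cdot\nabla B)(\alpha(t))\big|\le Ch^\eta .
$$

*The same holds, uniformly in the indices, if each of $A$ and $B$ has the form $\log\Phi(x_l)$ or $\log\bar\Phi(x_l)$.*

*Proof.* Newton's formula gives

$$
\alpha(t'+ih)-\alpha(t')=\sum_{j=1}^\kappa\binom ij\Delta_h^j\alpha(t'),\qquad 0\le i\le\kappa .
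$$

Expand each $A_l$ about $\alpha(t')$ to a fixed order. If this order is high enough, (4) and Hölder's inequality show that the integral remainders sum to $O(h^{\nu+\eta})$ in $L^2$. The terms of order $q$ are multiples of

$$
\binom i{j_1}\cdots\binom i{j_q}\,D^qA(\alpha(t'))[\Delta_h^{j_1}\alpha(t'),\dots,\Delta_h^{j_q}\alpha(t')].
$$

The $\kappa$th difference in $i$ annihilates such a term unless $j_1+\dots+j_q\ge\kappa$. For $q=1$ this leaves only $\nabla A\cdot\Delta_h^\kappa\alpha$. For $q\ge2$, every surviving term has $\sum_r\min(j_r,\nu)>\nu$, and so is $O(h^{\nu+\eta})$ in $L^2$ by (4).

If $|t'-t|\le\sqrt h$, another use of (4) lets us move the gradient from $t'$ to $t$. We obtain

$$
h^{-\nu}\Delta_h^\kappa A(\alpha(t'))=\sum_l\partial_lA(\alpha(t))\,Z_l(t')+O_{L^2}(h^\eta).
$$

Multiply by the corresponding expansion for $B$ and average over $t'=t+ih$. The claim follows from (5) and the Cauchy–Schwarz inequality, since $\sum_{l,l'}\|\partial_lA\,\partial_{l'}B\|_2\le C$.

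All derivatives of $\log\Phi$ and $\log\bar\Phi$ grow at most polynomially, so the same proof applies to them. ∎

## B. Proofs of Theorem 1 and Corollary 1

### B.1. Derivatives along the gradient line

Let $\mathcal B$ be the linear space of tame $A$ such that $A(\alpha(t))$ is recoverable for every $t\in[0,t_0)$. It contains $F$. Since $Q_h$ is a polynomial in finitely many values of its arguments, Lemma 1 shows that $[A,B]\in\mathcal B$ whenever $A,B\in\mathcal B$.

For tame $B_1,\dots,B_q$, define the tame series

$$
T_q(B_1,\dots,B_q)=D^qF[\tau\nabla B_1,\dots,\tau\nabla B_q].
$$

Then $T_1(B)=[F,B]$. The product rule and the identity $\nabla[B,B]=2\tau\,\nabla^2B\,\nabla B$ give

$$
T_{q+1}(B,\dots,B)=[B,T_q(B,\dots,B)]-\frac q2\,T_q([B,B],B,\dots,B).\tag{7}
$$

This holds for partial sums, and passes to the limit by absolute convergence.

Suppose that $T_q$ maps $\mathcal B^q$ into $\mathcal B$. By (7), $T_{q+1}(B,\dots,B)\in\mathcal B$ for every $B\in\mathcal B$. As $T_{q+1}$ is symmetric and multilinear, polarization shows that it maps $\mathcal B^{q+1}$ into $\mathcal B$.

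Fix $t$ and set $x=\alpha(t)$. By induction, all the variables

$$
a_0=F(x),\qquad a_q=T_q(F,\dots,F)(x)\quad(q\ge1)
$$

are recoverable.

If $\liminf N_l(x)/l>0$, then $v=\tau\nabla F(x)$ is summable. For complex $r$ in a bounded set we have $|\bar\Phi(x_j+rv_j)|\le\bar\Phi(x_j)+C|v_j|$, and similarly for $\Phi$. The $l$th term of the series (3) is therefore at most $C2^{-N_l(x)}\prod_j(1+2C|v_j|)$. It follows that $f$ is entire, with $f^{(q)}(0)=a_q$. Thus $(a_q)_{q\ge0}$ determines $f$ on $\mathbb R$.

### B.2. Removing the sticks one at a time

Call a triple of real sequences $(x,v,c)$ *generic* if:

- the $c_l$ are distinct points of $[-1,1]$;
- the $|v_l|$ are distinct and nonzero;
- $v_l$ takes each sign infinitely often.

**LEMMA 2.** *A generic triple is determined, among generic triples, by the function*

$$
f(r)=\sum_lc_l\,u_l(r)\prod_{i<l}(1-u_i(r)),\qquad u_l(r)=\Phi(x_l+rv_l),\quad r\in\mathbb R.
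$$

*Proof.* Let $f_j$ be the same function built from the indices $l\ge j$. Then $|f_j|\le1$ and

$$
f_j=c_ju_j+(1-u_j)f_{j+1}.\tag{8}
$$

Hence $f_j(\pm\infty)=c_l$, where $l$ is the first index at least $j$ with $\pm v_l>0$. These two limits differ from each other and from every $c_i$ with $i<j$.

Suppose that $v_1>0$. As $r\to+\infty$,

$$
f(r)-c_1\sim\{f_2(+\infty)-c_1\}\,\bar\Phi(x_1+v_1r).
$$

Let $j\ge2$ be the first index with $v_j<0$. As $r\to-\infty$, iterating (8) gives

$$
f(r)-c_j=\sum_{i<j}\{c_i-c_j+o(1)\}\,\bar\Phi(-x_i+v_i|r|)+\{f_{j+1}(-\infty)-c_j+o(1)\}\,\bar\Phi(x_j+|v_j||r|).
$$

All the limiting coefficients are nonzero, so the term with the smallest $|v_i|$ dominates. At each end we therefore have

$$
f(r)-f(\pm\infty)\sim A_\pm\,\bar\Phi(b_\pm+\lambda_\pm|r|),\qquad A_\pm\ne0,\quad\lambda_\pm>0,
$$

and the numbers $A_\pm$, $b_\pm$ and $\lambda_\pm$ are determined by $f$.

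We have $\lambda_+=v_1\ge\lambda_-$. If equality holds, the dominant term at $-\infty$ is the one with $i=1$, so $A_-=f(+\infty)-f(-\infty)$. On the other hand, $A_+\ne f(-\infty)-f(+\infty)$, because $f_2(+\infty)\ne f_2(-\infty)=f(-\infty)$.

The case $v_1<0$ is the mirror image. So the sign $\varepsilon$ of $v_1$ can be read from $f$. It is the end with the larger $\lambda$ or, in case of a tie, the only end at which $A_\varepsilon\ne f(-\varepsilon\infty)-f(\varepsilon\infty)$. Then

$$
c_1=f(\varepsilon\infty),\qquad v_1=\varepsilon\lambda_\varepsilon,\qquad x_1=b_\varepsilon .
$$

Equation (8) now determines $f_2$, and we continue by induction. ∎

The triple in (3) is almost surely generic. Indeed, the $c_l$ are distinct by Condition N, and

$$
v_l=\tau\,\varphi(x_l)\,\{c_l-f_{l+1}(0)\}\prod_{r<l}\bar\Phi(x_r).
$$

Given all other variables, $v_l$ is a nonconstant affine function of $c_l$, while $v_{l'}$ does not involve $c_l$ when $l'>l$. By Condition N, the $|v_l|$ are nonzero and distinct. The sequence $c_l-f_{l+1}(0)$ is a shift-equivariant function of an independent, identically distributed sequence, so it is stationary and ergodic. It has mean zero and never vanishes, so it takes each sign infinitely often.

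### B.3. Uniformity in the parameter

Given $\epsilon>0$, we construct a compact set of triples $(x,c,\tau)$ that has probability at least $1-\epsilon$ for every $\psi$ and on which Lemma 2 applies.

Let $\mathcal K_0$ consist of the triples with $|c_l|\le1$, $|x_l|\le Cl$ and $N_l(x)\ge l/C-C$ for all $l$, and with $\tau\in\tau(\mathcal P)$. This set is compact in the product topology. For large $C$ it has probability at least $1-\epsilon/2$ for every $\psi$. The series defining $v_l$ and $a_q$ converge uniformly on $\mathcal K_0$, so they are continuous there.

Write $x_l=\mu+\sigma\xi_l$ with standard normal $\xi_l$. Each $v_l$ is then almost surely continuous in $\psi$, again by uniform convergence. Consider the events

$$
|v_l|\le\delta,\qquad \big||v_l|-|v_{l'}|\big|\le\delta,\qquad |c_l-c_{l'}|\le\delta\qquad(l\ne l'),
$$

and the event that $v_l,\dots,v_{l+j}$ are all nonnegative or all nonpositive. Their probabilities are upper semicontinuous in $\psi$ and decrease to zero as $\delta\downarrow0$ or $j\uparrow\infty$. By Dini's theorem, the convergence is uniform on $\mathcal P$.

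Choose $\delta$ and $j$ separately for each $l$ and $l'$, so that the suprema of these countably many probabilities sum to at most $\epsilon/2$. Remove the events from $\mathcal K_0$ and let $\mathcal K$ be the closure of what remains. The lower bounds and the signs persist in the closure, so every point of $\mathcal K$ gives a generic triple.

By Section B.1 and Lemma 2, the continuous functions $a_q$ determine $x$, $c$ and $v$ on $\mathcal K$, and hence also $\tau$. They therefore separate the points of $\mathcal K$. By the Stone–Weierstrass theorem, $x_l$ and $c_l$ are uniform limits on $\mathcal K$ of polynomials in the $a_q$. Such polynomials are recoverable and $\epsilon$ is arbitrary, which proves Theorem 1. ∎

### B.4. Proof of Corollary 1

Let $\hat m(s)$ be the average of $g(y_i)$ over the sites within distance $n^{-1/(2d)}$ of $s$, or zero if there are none. For $s$ in a compact subset of $S$ and large $n$, there are at least $\sqrt n/C$ such sites, except with probability $e^{-\sqrt n/C}$. Conditionally on such a design, (6) gives

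$$
\mathsf E|\hat m(s)-m(s)|\le Cn^{-2\eta_0}\sup_\theta\Big\{\int g(y)^2\,k(dy\mid\theta)\Big\}^{1/2}\tag{9}
$$

for a fixed $\eta_0>0$. The supremum is over the support of $G_0$, and (9) does not require $g$ to be bounded.

Every recoverable variable now has a uniformly consistent estimator. We substitute $\hat m$ into its approximating polynomials and let their accuracy increase slowly enough with $n$.

Fix a point $s_*\in I$ other than $s_0$. By Theorem 1 and the law of large numbers over $l$, the three constants

$$
\mu,\qquad\sigma^2,\qquad\sigma^2\gamma(|s_*-s_0|/\rho)\tag{10}
$$

are recoverable. Since $\gamma'<0$ on $(0,\infty)$, the parameter $\psi\in\mathcal P$ is a Lipschitz function of them. This proves (a).

The variables in (b) are thus almost surely functions of the infinite data sequence, and martingale convergence gives the claim, as in Doob (1949). If $c(\cdot)$ is one-to-one, it has a Borel inverse on its range, so the same argument applies to $G_s$. ∎

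## C. Proof of Theorem 2

Fix an interior point $\psi$ of $\mathcal P$ and a nearby point $\psi'$. If $\zeta=\mu$, change only $\mu$. Otherwise change $\rho$ and $\sigma^2$, keeping $\mu$ and $\sigma^2\rho^{-2\nu}$ fixed. We claim that, on any finite set of sites in $S$, the two laws of one field have Kullback–Leibler divergence at most $C|\psi-\psi'|^2$.

Let $p_\psi(\omega)\propto\sigma^2\rho^{-2\nu}(\rho^{-2}+|\omega|^2)^{-\nu-d/2}$ be the spectral density on $\mathbb R^d$, and let $\mathcal H$ be the associated reproducing kernel Hilbert space. Take a smooth, compactly supported $\chi$ equal to 1 on $S$. For a change of mean, the divergence is at most $(\mu-\mu')^2\|\chi\|_{\mathcal H}^2/2$.

For a change of covariance, let $\Sigma$ and $\Sigma'$ be the two covariance matrices, and let $R$ be the difference of the two covariance functions. The Frobenius norm of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ is the least norm in $\mathcal H\otimes\mathcal H$ of a function that interpolates $\Sigma'-\Sigma$. One interpolant is $\chi(s)R(s-s')$. Since $p_\psi(\omega)/p_\psi(\xi)\le C(1+|\xi+\omega|)^{2\nu+d}$, its squared norm is

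$$
C\iint\frac{|\hat\chi(\xi+\omega)|^2\{p_{\psi'}(\omega)-p_\psi(\omega)\}^2}{p_\psi(\xi)\,p_\psi(\omega)}\,d\xi\,d\omega
\le C\int\Big(\frac{p_{\psi'}}{p_\psi}-1\Big)^2d\omega
\le C\int\frac{|\rho-\rho'|^2}{(1+|\omega|^2)^2}\,d\omega .
$$

The last integral is finite for $d\le3$. When the Frobenius norm is at most $1/2$, its square bounds the divergence. This proves the claim.

Choose an integer $L_n\le C\log n$ with $ne^{-2aL_n}\le1/8$, and put $L'=\min(L,L_n+1)$. By (2), truncating at $L'$ changes the law of the data by at most $1/8$ in total variation, under either parameter. The truncated data are generated from $L'-1$ independent fields by a mechanism that does not involve $\psi$. By Pinsker's inequality, the two original data laws are at total variation distance at most

$$
1/4+C\sqrt{L'}\,|\psi-\psi'|.
$$

Take $|\psi-\psi'|$ to be a small multiple of $1/\sqrt{L'}$, so that this is at most $1/2$. As $|\zeta-\zeta'|\ge|\psi-\psi'|/C$, Le Cam's two-point inequality gives the stated bound. For fixed finite $L$, one pair $\psi,\psi'$ works for every $n$, which excludes consistency. ∎

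## D. Proof of Theorem 3

Here "with high probability" means with probability tending to one uniformly on $\mathcal P$. Put

$$
J=\lfloor(\eta_0/a)\log n\rfloor\ \text{ in case (a)},\qquad J=\lfloor\log n/(\log\log n)^{10}\rfloor\ \text{ in case (b)},
$$

and $h=e^{-\sqrt J}$. Let $\mathcal S$ consist of $s_*$ and the points used by $Q_h$ at $t=0$, which include $s_0$. For large $n$ it has at most $e^{\sqrt J}$ elements.

Let $L_0=\lfloor\epsilon J\rfloor$ for a small fixed $\epsilon>0$. With high probability, for all $s\in\mathcal S$,

$$
\sum_{l>J}w_l(s)\le e^{-aJ},\qquad\min_{l\le L_0+2}w_l(s)\ge2e^{-aJ/4}.\tag{11}
$$

The first bound follows from (2) and Markov's inequality. The second follows from Chernoff's inequality, because $-\log w_l(s)\le C\sum_{r\le L_0+2}\{1+\alpha_r(s)^2\}$ for $l\le L_0+2$.

### D.1. Estimating the unordered weights

We construct from the data an unordered list of functions on $\mathcal S$. With high probability, the list can be indexed by a set $\mathcal L$ with $\{1,\dots,L_0+2\}\subset\mathcal L\subset\{1,\dots,J\}$ in such a way that

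$$
\hat w_l(s)\ge e^{-aJ/4},\qquad|\hat w_l(s)-w_l(s)|\le e^{-aJ/2}\qquad(l\in\mathcal L,\ s\in\mathcal S).\tag{12}
$$

*Case (a).* For each observed value, take its relative frequency among the sites within distance $n^{-1/(2d)}$ of $s$. The argument for (9) bounds the expected $\ell^2$ error of the whole frequency vector by $Cn^{-2\eta_0}$. With high probability, all errors on $\mathcal S$ are then at most $n^{-\eta_0}\le e^{-aJ}$. Retain the values whose frequencies are at least $e^{-aJ/4}$ throughout $\mathcal S$. The required properties follow from (11).

*Case (b).* We compare moments through test polynomials, as Wu & Yang (2020) do for finite mixtures. Put

$$
T=(\log J)^2,\qquad\delta=1/T,\qquad D=\lceil4aJT^4\rceil .
$$

Then $D\log D=o(\log n)$.

With high probability, the data use only the first $J^2$ atoms, and these all lie in $[-T,T]$. Conditioning $G_0$ on $[-T,T]$ therefore changes the law of the data by $o(1)$ in total variation, and we make this replacement.

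The power $\theta^j$ is estimated without bias by the $j$th falling factorial of $y$ in the Poisson case, and by the $j$th Hermite polynomial in the normal case. For $j\le3D$, their second moments are at most $\{C(T+j)\}^{2j}=n^{o(1)}$. By (9) and a union bound, with high probability we estimate the first $3D$ moments of every $G_s$, $s\in\mathcal S$, to within $n^{-\eta_0}$.

Because $G_0$ has a bounded density, the following also hold with high probability:

(i) the points $\theta_1,\dots,\theta_J$ are at least $J^{-3}$ apart;

(ii) each open interval of length $2\delta$ contains at most $C\delta J$ of them.

Choose points $\theta_1',\dots,\theta_J'\in[-T,T]$ satisfying (i) and (ii), together with probability measures $G_s'$ on $[-T,T]$ for $s\in\mathcal S$. We require each $G_s'$ to put mass at least $1-e^{-aJ}$ on these points and to match the estimated moments to within $n^{-\eta_0}$. With high probability the truth is one such choice. The constraints are closed conditions on a compact metric space, so the choice can be made measurably. Write $w_j'(s)=G_s'\{\theta_j'\}$.

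Fix $l\le J$. At most one $\theta_j'$ is at distance less than $J^{-3}/3$ from $\theta_l$, and we call it the *partner* of $\theta_l$. Let $\mathcal Z$ be the set of points, from either list, whose distance from $\theta_l$ lies in $[J^{-3}/3,\delta)$. Define

$$
p(z)=\Big\{1-\frac{(z-\theta_l)^2}{4T^2}\Big\}^{D}\prod_{z'\in\mathcal Z}\frac{z-z'}{\theta_l-z'} .
$$

By (ii), $|\mathcal Z|\le CJ/(\log J)^2$. Hence $p$ and its derivative are bounded by $e^{o(J)}$ on $[-T,T]$, and $|p(z)|\le e^{-aJ+o(J)}$ there when $|z-\theta_l|\ge\delta$.

The polynomials $p(z)$ and $(z-\theta_l)p(z)$ have degree at most $3D$, and their absolute coefficients sum to $n^{o(1)}$. Integrating them against $G_s-G_s'$ gives

$$
|w_l(s)-w_j'(s)p(\theta_j')|\le e^{-aJ+o(J)},\qquad|w_j'(s)p(\theta_j')(\theta_j'-\theta_l)|\le e^{-aJ+o(J)},
$$

where the terms involving $j$ are absent if there is no partner.

Suppose that $w_l(s)\ge e^{-aJ/3}$ for some $s\in\mathcal S$. Then a partner exists and $|\theta_j'-\theta_l|\le e^{-2aJ/3+o(J)}$. The same bound holds for $|p(\theta_j')-1|$. Consequently $|w_l-w_j'|\le e^{-aJ/2}$ on all of $\mathcal S$.

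The argument is symmetric in the two lists, and partnership is one-to-one by (i). Retaining those $w_j'$ that are at least $e^{-aJ/4}$ throughout $\mathcal S$ gives a list satisfying (12). By (11), it includes the partners of the first $L_0+2$ atoms.

### D.2. Estimating the order

Let $x=\alpha(s_0)$ and $H=\varphi^2/(\Phi\bar\Phi)$. Regard the weights as functions of $x$. For $i<j$,

$$
\nabla\log w_i\cdot\nabla\log w_j=\sum_{r<i}\frac{\varphi(x_r)^2}{\bar\Phi(x_r)^2}-H(x_i)=:U_i,
$$

which depends only on the smaller index.

By bilinearity and Lemma 1, $Q_h(\log w_i,\log w_j)(0)$ is within $CJ^2h^\eta$ of $\tau_hU_i$ in $L^1$. Under (12), replacing $w$ by $\hat w$ changes it by at most $CJh^{-2\nu}e^{-aJ/4}$. So, with high probability,

$$
|Q_h(\log\hat w_i,\log\hat w_j)(0)-\tau_hU_i|\le e^{-J^{1/3}}\qquad\text{for all }i<j\text{ in }\mathcal L.\tag{13}
$$

We next show that the $U_i$ are much further apart than this. The function $H$ is real analytic, and $|H'(z)|\sim z^2\varphi(z)$ as $|z|\to\infty$. Thus $H'$ has finitely many zeros, each of finite order. Remove their $J^{-3}$-neighborhoods from $[-\log J,\log J]$. For large $J$, on the boundedly many intervals that remain, $H$ is monotone and $|H'|\ge e^{-(\log J)^2}$. Hence

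$$
\sup_z\mathsf P_\psi\{|H(x_j)-z|\le e^{-J^{1/4}}\}\le CJ^{-3}.
$$

For $i<j$, the variable $U_j-U_i+H(x_j)$ is independent of $x_j$. A union bound shows that, with high probability, $|U_i-U_j|>e^{-J^{1/4}}$ for all $i<j\le J$.

Now take any three members of the list and compute their three pairwise covariations. By (13), the two closest values are the two that involve the member with the smallest index. We can therefore identify the earliest member of every triple. Since $\mathcal L\supset\{1,\dots,L_0+2\}$, this identifies $\hat w_1,\dots,\hat w_{L_0}$ in order.

### D.3. Estimating the parameters

For $l\le L_0$ and $s\in\{s_0,s_*\}$,

$$
\frac{\Phi(\alpha_l(s))}{\bar\Phi(\alpha_l(s))}=\frac{w_l(s)}{1-\sum_{r\le l}w_r(s)} .
$$

By (11) and (12), the numerator and denominator on the right exceed $e^{-aJ/4}$ and are known to within $Je^{-aJ/2}$. The inverse of $\log(\Phi/\bar\Phi)$ is Lipschitz. With high probability we therefore know the pairs $(\alpha_l(s_0),\alpha_l(s_*))$, $l\le L_0$, to within $CJe^{-aJ/4}$.

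The true pairs are independent and identically distributed, so their sample moments estimate (10) with error $O_P(L_0^{-1/2})$, uniformly on $\mathcal P$. The same is then true of the estimated pairs. Let $\hat\psi_n$ be a point of $\mathcal P$ whose moments (10) are closest to these estimates, and give it a fixed value if any step of the construction is undefined. Then $|\hat\psi_n-\psi|=O_P(J^{-1/2})$ uniformly on $\mathcal P$, which is the stated rate in both cases. ∎
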